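# Convergence of Invariant Graph Networks Without Sampling: Sharp Rates in Cut Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai and Wang proved that a subclass of Invariant Graph Networks (IGNs) converges on graphs sampled from a Lipschitz graphon, once the edge probabilities have been estimated. We replace the sampling model by a deterministic hypothesis and determine the resulting rate. Suppose a simple graph on $n$ nodes is within $\delta$ of an arbitrary graphon in cut norm. Then every 3-IGN with a Lipschitz activation is within $O(1/\log(1/\delta)+1/n)$ of an explicit limit, and the dependence on $\delta$ is optimal. For every higher order the same rate holds up to a power of $\log\log(1/\delta)$. For 2-IGNs the rate is polynomial, whereas a fixed ReLU 3-IGN admits no polynomial rate. The theorem also covers weighted graphs and node-level outputs.

## 1 Introduction

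Invariant Graph Networks [1] process a graph through permutation equivariant maps between tensors of order at most $k$. Their convergence on large graphs is the subject of Chapter 2 of Cai's thesis [2], based on work with Wang [3]. The main theorem there assumes that:

- the graph is sampled, with independent edges, from a Lipschitz graphon;
- its edge probabilities are estimated before the network is applied;
- the network belongs to a subclass called IGN-small.

Herbst and Jegelka [4] later studied networks built from part of the IGN basis. They showed that these are discontinuous in cut distance on graphons but still transferable, and they left explicit, tight bounds open.

Convergence of dense graphs does not require a random model. It is measured by the cut norm, which applies equally to algebraic constructions, dependent edges and adversarial perturbations. Standard message passing networks are Lipschitz in this norm [5]. We ask the corresponding question for IGNs: *if all we know is that a graph is $\delta$-close to a graphon in cut norm, how well is the output of an IGN determined?*

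**Contributions.** We prove a deterministic convergence bound for all IGNs and all graphons (Theorem 4.2), together with lower bounds (Theorem 4.1). Table 1 summarizes them. The rate changes from polynomial to logarithmic between $k=2$ and $k=3$. After that, the exponent of the logarithm is exactly one, whatever the order and depth.

| Setting | Upper bound | Lower bound |
|---|---|---|
| $k=2$ | $\delta^{1/C}$ | $\delta^{2/d}$ with $d$ node features |
| $k=3$ | $1/\log(1/\delta)$ | $1/\log(1/\delta)$ |
| $k\ge4$, $T$ activation layers | $(\log\log(1/\delta))^T/\log(1/\delta)$ | $1/\log(1/\delta)$ |
| ReLU only, $k\ge3$ | as above | $1/\log^{3/2}(1/\delta)$ |

*Table 1: Worst-case error on large simple graphs, up to constants. The constant $C$ depends on the architecture and the coefficient bound.*

The upper bound rests on approximating the hidden features of an IGN by sums of products $f(x)g(y)$ (Theorem 3.2). Replacing each activation by a polynomial would multiply degrees from layer to layer. We avoid this by treating each dyadic scale of a feature separately.

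The same framework gives a linear rate when the graphon and signal are Lipschitz or the activation is entire (Proposition 4.3). It also yields the theorem of [2, 3] without the restriction to IGN-small (Corollary 4.5).

## 2 Preliminaries

### 2.1 Notations

**Graphons.** A *kernel* is a bounded measurable function on $[0,1]^2$. A *graphon* is a symmetric kernel with values in $[0,1]$, and a *signal* is a measurable map $X:[0,1]\to[-1,1]^d$. We write $\|\cdot\|_p$ for the $L^p$ norm. The cut norm of a real kernel is
$$\|D\|_\square=\sup_{E,E'\subseteq[0,1]}\Big|\int_{E\times E'}D\Big|.$$

**Graphs.** An input is a symmetric matrix $A\in[0,1]^{n\times n}$ with zero diagonal, together with node features $z\in[-1,1]^{n\times d}$. Loop weights, if wanted, are stored as a node feature. The graph is *simple* if $A$ is 0–1 valued. With $I_i=[\frac{i-1}n,\frac in)$, the step functions $W_A$ and $X_z$ equal $A_{ij}$ on $I_i\times I_j$ and $z_i$ on $I_i$.

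**Probability graphons.** A limit of weighted graphs assigns a distribution of weights to each pair of points [6, 7]. We represent it by a measurable map $Q:[0,1]^3\to[0,1]$, symmetric in its first two arguments. The weight between $x$ and $y$ is $Q(x,y,\xi)$, with $\xi$ uniform. Put $Q[\varphi](x,y)=\mathbb E_\xi\,\varphi(Q(x,y,\xi))$.

A graphon $W$ gives two such objects. The first is $Q(x,y,\xi)=W(x,y)$, also denoted $W$. The second is $\mathrm{Ber}(W)(x,y,\xi)=\mathbf 1[\xi<W(x,y)]$.

### 2.2 Invariant Graph Network

A partition $\gamma$ of $[\ell+m]$ defines a linear equivariant map $P_\gamma$ from $\ell$-tensors to $m$-tensors. The entry $(P_\gamma Z)(\mathbf j)$ is the mean of $Z(\mathbf i)$ over all $\mathbf i$ for which the concatenated tuple $(\mathbf i,\mathbf j)$ is constant on each block of $\gamma$. It is zero if no such $\mathbf i$ exists. This is the full normalized basis of [1, 2].

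**Definition 1.** A $k$-IGN, $k\ge2$, is a map
$$\Phi_d=L^{(T+1)}\circ\sigma\circ L^{(T)}\circ\cdots\circ\sigma\circ L^{(1)}$$
applied to $[A,\mathrm{Diag}(z)]$, in which all tensors have order at most $k$. Each output channel of $L^{(t)}$ is a linear combination of maps $P_\gamma$ applied to the input channels, plus a bias depending only on the equality pattern of the index. The activation $\sigma$ acts entrywise.

We consider one output channel, of order $r$. Thus $r=0$ is a graph-level output and $r=1$ is a node-level output. The continuous network $\Phi_c(W,X)$ of [2] replaces means by integrals. As for graphs, its adjacency channel is set to zero on the diagonal.

### 2.3 Assumptions

The following hold throughout.

**AS1.** All coefficients and biases have absolute value at most $b$.

**AS2.** The activation $\sigma$ is 1-Lipschitz and $\sigma(0)=0$.

The letter $C$ denotes constants that depend only on $b,d,k,T$ and the numbers of channels. They do not depend on $\sigma$, on the input, or on its limit.

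## 3 Structure of the Hidden Features of IGN

### 3.1 Terms and the Limit Network

We first write an IGN as a formula, which removes the bookkeeping of diagonals.

**Definition 2.** *Terms* in variables $p,q,\dots$ are built from constants and the atoms $z_c(p)$, $c\in[d]$, and $a(p,q)$, $p\ne q$. The operations are linear combination, application of $\sigma$, and $\mathrm{avg}_q\,\tau$, which binds a free variable $q$ of $\tau$. Bound variables always receive fresh names. The *width* of a term is the largest number of free variables of a subterm. Its *height* is the nesting depth of $\sigma$.

A *state* $(u,w)$ gives a position $u_p\in[0,1]$ to each free variable and a weight $w_{pq}=w_{qp}\in[0,1]$ to each pair of them. Given $(Q,X)$, we define the value $\tau^Q(u,w)$, suppressing $X$ from the notation. The atoms have values $X_c(u_p)$ and $w_{pq}$. Linear combinations and $\sigma$ act on values. Finally,
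$$(\mathrm{avg}_q\,\tau)^Q(u,w)=\mathbb E\;\tau^Q\Big((u,u_q),\ \big(w,(Q(u_p,u_q,\xi_p))_p\big)\Big),\tag{1}$$
where $p$ ranges over the other free variables, and $u_q$ and the $\xi_p$ are independent and uniform.

For a graphon $W$, write $W(u)=(W(u_p,u_q))_{pq}$ and $\tau[W,X](u)=\tau^W(u,W(u))$. This is the plain evaluation of $\tau$, with $a$ read as $W$ and $\mathrm{avg}$ read as an integral.

**Lemma 3.1.** *Every $k$-IGN has an associated term $\tau_\Phi$, with free variables among $p_1,\dots,p_r$. It has width at most $k$ and height at most $T$, and its length and numerical coefficients are bounded by $C$. For distinct nodes $i_1,\dots,i_r$ and $u\in I_{i_1}\times\dots\times I_{i_r}$,*
$$\big|\Phi_d(A,z)(i_1,\dots,i_r)-\tau_\Phi[W_A,X_z](u)\big|\le C/n .$$
*Moreover, $\Phi_c(W,X)(u)=\tau_\Phi[W,X](u)$ whenever $u$ has distinct coordinates.*

We call $\Phi_Q:=\tau_\Phi^Q$ the *limit network*. Induction on terms shows that every subterm $\tau$ of $\tau_\Phi$ satisfies
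$$|\tau^Q(u,w)|\le C,\qquad |\tau^Q(u,w)-\tau^Q(u,w')|\le C\|w-w'\|_\infty.\tag{2}$$

### 3.2 Approximation by Product Kernels

The cut norm controls integrals against products $f(x)g(y)$. Let $\mathcal R$ be the closed convex hull, in complex $L^2([0,1]^2)$, of all such products with $|f|,|g|\le1$. Define
$$\mathcal S(s,\varepsilon)=\{f:\ \|f-e^s h\|_\infty\le\varepsilon\text{ for some }h\in\mathcal R\}.$$
We call $s$ the *cost* of reaching accuracy $\varepsilon$. The kernels to be approximated are hidden features viewed as functions of two positions.

**Definition 3.** Fix distinct variables $p,q$ that are not bound in $\tau$. A *section* of $\tau$ is a kernel $(x,y)\mapsto\tau^Q(u,w)$ obtained as follows. Set $u_p=x$ and $u_q=y$. For each other free variable $v$, let $w_{pv}$ be a measurable function of $x$ and $w_{qv}$ a measurable function of $y$. All remaining positions and weights, including $w_{pq}$, are constants.

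**Theorem 3.2.** *For every integer $t\ge3$, every section of a subterm of $\tau_\Phi$ belongs to $\mathcal S(C\psi_k(t),1/t)$, where*
$$\psi_2(t)=\log t,\qquad \psi_3(t)=t,\qquad \psi_k(t)=t\log^Tt\quad(k\ge4).$$

Here is the idea of the proof in Section 7.2. Averaging does not increase cost, because $\mathcal S(s,\varepsilon)$ is convex. Fourier expansion reduces an activation $\sigma(f)$ to exponentials $e^{\mathrm i\lambda f}$ with $|\lambda|\le t$. We split $f$ into corrections of size $2^{-j}$, so that the exponential becomes a product. The $j$-th correction costs about $2^j$, but its exponential needs a Taylor polynomial of degree only about $t2^{-j}$. Each of the $O(\log t)$ scales therefore costs about $t$.

## 4 Convergence of IGN in Cut Norm

### 4.1 Setup

We measure the distance from a graph to a probability graphon by
$$d_\square(A,Q)=\sup\big\{\|\varphi\circ W_A-Q[\varphi]\|_\square:\ \varphi:[0,1]\to\mathbb R\text{ is 1-Lipschitz}\big\}.$$
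For a simple graph and $Q=\mathrm{Ber}(W)$, the kernel inside the norm is $(\varphi(1)-\varphi(0))(W_A-W)$. Hence
$$d_\square(A,\mathrm{Ber}(W))=\|W_A-W\|_\square.\tag{3}$$

Let $\mathrm{Err}_p$ be the $L^p$ norm of
$$u\longmapsto \Phi_d(A,z)(i_1,\dots,i_r)-\Phi_Q(u,W_A(u)),\qquad u\in I_{i_1}\times\dots\times I_{i_r},$$
over the cells with distinct indices. For $r\le1$ the argument $W_A(u)$ is empty. For $r=0$, $\mathrm{Err}_p$ is simply the absolute error, and for $r=1$, $\mathrm{Err}_2$ is a root mean square error over nodes.

### 4.2 Negative Result

For a graph-level network, define the worst-case error on large graphs by
$$\mathcal E(\delta)=\limsup_{n\to\infty}\ \sup\big\{|\Phi_d(A,z)-\Phi_{\mathrm{Ber}(W)}|:\ A\text{ simple on }n\text{ nodes},\ \|W_A-W\|_\square\le\delta\big\},$$
where $z_i$ is the mean of $X$ on $I_i$.

**Theorem 4.1.** *Each statement below holds for a network with fixed architecture and fixed coefficients, a constant $c>0$, and all sufficiently small $\delta$. In (a)–(c) the network is a 3-IGN with three activation layers, two channels and no node features.*

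*(a) For each $\delta$, some $\sigma$ and $W$ give $\mathcal E(\delta)\ge c/\log(1/\delta)$.*

*(b) A single $\sigma$ and a single $W$ give $\mathcal E(\delta)\ge c\big/\big(\log(1/\delta)\,(\log\log(1/\delta))^8\big)$.*

*(c) With $\sigma=\mathrm{ReLU}$, for each $\delta$ some $W$ gives $\mathcal E(\delta)\ge c/\log^{3/2}(1/\delta)$.*

*(d) For every $d\ge1$ there is a 2-IGN with $d$ node features such that, for each $\delta$, some $\sigma,W,X$ give $\mathcal E(\delta)\ge c\,\delta^{2/d}$.*

The proof places a Hadamard pattern among the edges. The pattern has exponentially small cut norm, yet a 3-IGN can detect it by counting common neighbors. Since the proof exhibits nearby large graphs with different outputs, choosing another limit network would not avoid these bounds.

### 4.3 Convergence of General IGN

We now state the main theorem.

**Theorem 4.2 (convergence in cut norm).** *Assume AS1 and AS2. Let $(A,z)$ be any input on $n$ nodes, $Q$ any probability graphon, and $X$ any signal. If $0<\delta\le e^{-e}$ and $d_\square(A,Q)\le\delta$, then every $k$-IGN satisfies*
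$$\mathrm{Err}_2\le C\Big(\omega_k(\delta)+\|X_z-X\|_2+\frac1n\Big),$$
*where*
$$\omega_2(\delta)=\delta^{1/C},\qquad \omega_3(\delta)=\frac1{\log(1/\delta)},\qquad \omega_k(\delta)=\frac{(\log\log(1/\delta))^T}{\log(1/\delta)}\quad(k\ge4).$$

By Theorem 4.1(a), $\omega_3$ is optimal up to a constant, and $\omega_k$ is optimal up to the $\log\log$ factor for $k\ge4$. By (b), the exponent of the logarithm cannot be improved even for one fixed network and one fixed graphon. By (d), the exponent in $\omega_2$ must depend on the architecture.

On simple graphs the limit is $\Phi_{\mathrm{Ber}(W)}$, which generally differs from $\Phi_c(W,X)$. This is consistent with the non-convergence to $\Phi_c$ shown in [2].

Additional regularity makes the rate linear.

**Proposition 4.3.**

*(i) If $Q=W$ is a graphon, then $\mathrm{Err}_2\le C(\|W_A-W\|_2+\|X_z-X\|_2+1/n)$.*

*(ii) Let $A$ be simple and $Q=\mathrm{Ber}(W)$. Suppose that $W$ and $X$ are Lipschitz, or that $\sigma$ extends to an entire function. Then*
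$$\mathrm{Err}_1\le C'\big(\|W_A-W\|_\square+\|X_z-X\|_1+1/n\big),$$
*where $C'$ also depends on the Lipschitz constants or on $\sigma$, respectively.*

Thus the activation matters. A GELU rescaled to satisfy AS2 is entire and gives a linear rate on every graphon, while ReLU admits no polynomial rate.

**Corollary 4.4.** *Consider graph-level networks on simple graphs without node features.*

*(i) If graphs $G,G'$ on $n,n'$ nodes have cut distance less than $\delta\le e^{-e}$, then*
$$|\Phi_d(G)-\Phi_d(G')|\le C(\omega_k(\delta)+1/n+1/n').$$

*(ii) Along a sequence of graphs whose sizes tend to infinity, every IGN converges if and only if all homomorphism densities converge.*

The last corollary returns to the setting of [2, 3]. The zero-diagonal convention matters here, since a Frobenius error bound does not control the diagonal of an estimator.

**Corollary 4.5.** *Let $W,X$ be Lipschitz, let $u_1,\dots,u_n$ be independent and uniform, and put $z_i=X(u_i)$. Let $\widehat W$ be an input matrix such that $n^{-2}\sum_{i,j}(\widehat W_{ij}-W(u_i,u_j))^2\to0$ in probability. Then, for every IGN, the root mean square difference between $\Phi_d(\widehat W,z)$ and $\Phi_c(W,X)$ evaluated at the sampled points tends to $0$ in probability.*

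## 5 Related Work

**Convergence of graph networks.** Graphon limits of spectral networks were studied in [8, 9], and Levie [5] proved Lipschitz continuity of message passing in cut distance. The closest works are [2, 3] and [4]. The idea that higher-order networks remain transferable on simple graphs, despite their discontinuity on graphons, is due to Herbst and Jegelka [4]. Our contribution is the modulus of continuity, for the full IGN basis, and its sharpness. Levin et al. [10] obtain transferability by modifying the IGN architecture. The link to homomorphism densities used in Corollary 4.4(ii) appears in [11, 4].

**Techniques.** Describing networks by terms follows Geerts and Reutter [12] and Adam-Day et al. [13], who prove convergence for such terms on random graph models. Replacing one edge at a time is the usual proof of the counting lemma [14]. The sets $\mathcal S(s,\varepsilon)$ are a version of the approximate factorization norms of communication complexity [15], and the Hadamard estimate is Lindsey's lemma.

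The dyadic splitting is modeled on multilevel Monte Carlo, in particular on quantum algorithms that estimate nested expectations at cost nearly $1/\varepsilon$ [16, 17]. Our argument for $k=3$ imitates phase estimation. No quantum result is used.

## 6 Concluding Remarks

We bounded the error of an arbitrary IGN by the cut norm distance of its input from a limit. For $k\ge3$ the worst-case rate is $(\log(1/\delta))^{-1+o(1)}$, and for $k=3$ it is exactly $\Theta(1/\log(1/\delta))$.

Two gaps remain. We do not know whether a $\log\log$ factor is needed for $k\ge4$. For ReLU alone, we locate the optimal exponent of the logarithm only between $1$ and $3/2$.

## 7 Missing Proofs

### 7.1 Proof of Lemma 3.1

By induction on layers, we construct a term for each channel and each equality pattern of its index, with one variable per distinct node. For the input tensor these terms are $a(p,q)$, $z_c(p)$ or $0$. Biases, linear combinations and $\sigma$ are term operations, and they increase the error by at most a constant factor.

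Consider $P_\gamma$ and fix the pattern of the output index. The entry is either identically zero, or a mean over at most $k$ new nodes, one for each block of $\gamma$ that contains only input axes. Except for a fraction $C/n$ of the choices, the new nodes differ from one another and from the output nodes. The input index then has one fixed pattern.

Take the term for that pattern and rename its variables accordingly. Apply $\mathrm{avg}$ for each new variable that occurs in it. The input index has length at most $k$, so the width remains at most $k$.

All entries and term values are bounded by $C$, so the exceptional choices contribute at most $C/n$. Terms evaluated on $(W_A,X_z)$ are constant on cells, so their integrals equal the corresponding means. For $\Phi_c$, the exceptional choices have measure zero and there is no error. ∎

### 7.2 Proof of Theorem 3.2

We use one classical fact, the Jackson kernel [18, Chapter 7]. For each integer $t\ge1$ there is a nonnegative trigonometric polynomial $\kappa_t$ of degree at most $t$ with
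$$\int_{-\pi}^\pi\kappa_t=1,\qquad \int_{-\pi}^\pi|s|\,\kappa_t(s)\,ds\le C/t.\tag{4}$$
Its coefficients have modulus at most $1$.

**Lemma 7.1.**

*(a) Elements of $\mathcal R$ are bounded by $1$. The set $\mathcal R$ is closed under products, real parts, and multiplication by scalars of modulus at most $1$.*

*(b) Each $\mathcal S(s,\varepsilon)$, $\varepsilon\ge0$, contains the mean of any jointly measurable family of its elements.*

*(c) If $D$ is real, $|D|\le1$ and $h\in\mathcal R$, then $R(x)=\int D(x,y)h(x,y)\,dy$ satisfies $\|R\|_2^2\le\|R\|_1\le8\|D\|_\square$.*

*Proof.* (a) These properties hold for finite convex combinations of products and pass to bounded $L^2$ limits.

(b) The set is a sum of two weakly compact convex subsets of $L^2$, so it is closed and convex. By Fubini, the mean lies in every closed half-space containing the set. Apply Hahn–Banach.

(c) For real $g$ with $|g|\le1$, splitting the test functions into positive and negative parts gives $\|\int D(\cdot,y)g(y)\,dy\|_1\le4\|D\|_\square$. A complex $g$ costs a factor $2$. This proves the $L^1$ bound for products, and convexity and continuity extend it to $\mathcal R$. Finally, $|R|\le1$. ∎

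**Lemma 7.2.** *Let $f,g$ be measurable vector-valued functions whose dimensions and entries are bounded by $C$. Let $F$ be $C$-Lipschitz with $|F(0)|\le C$. Then $F(f(x),g(y))\in\mathcal S(C\log t,1/t)$ for all $t\ge2$.*

*Proof.* Round $f$ and $g$ to a grid of mesh $1/(Ct)$. This changes the kernel by at most $1/t$. The result is a sum of at most $(Ct)^C$ indicators of rectangles, with bounded coefficients. ∎

The next lemma is the multilevel estimate.

**Lemma 7.3.** *Let $f$ be real with $|f|\le1$. Suppose $f\in\mathcal S(s_j,2^{-j})$ for $1\le j\le J$, where $s_1\le\dots\le s_J$ and $s_j\ge j$. Then there is a real kernel $f_J$ with $\|f-f_J\|_\infty\le2^{-J}$ such that, for all $\lambda\in\mathbb R$ and integers $N\ge\max(1,\log J)$,*
$$e^{\mathrm i\lambda f_J}\in\mathcal S\Big(70\sum_{j=1}^Js_j\big(|\lambda|2^{-j}+N\big),\ 2Je^{-N}\Big).$$

*Proof.* Choose real $f_j\in e^{s_j}\mathcal R$ within $2^{-j}$ of $f$, and put $f_0=0$. The differences $g_j=f_j-f_{j-1}$ satisfy $|g_j|\le3\cdot2^{-j}$ and $g_j\in2e^{s_j}\mathcal R$. Set
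$$\mu_j=|\lambda|2^{-j},\qquad m_j=\lceil3e^2\mu_j\rceil+N,\qquad V_j=\sum_{l<m_j}\frac{(\mathrm i\lambda g_j)^l}{l!}.$$
Since $g_j$ is real, Taylor's theorem gives
$$|e^{\mathrm i\lambda g_j}-V_j|\le\frac{(3\mu_j)^{m_j}}{m_j!}\le\Big(\frac{3e\mu_j}{m_j}\Big)^{m_j}\le e^{-N}.$$
By Lemma 7.1(a), $V_j\in M_j\mathcal R$, where
$$M_j=\sum_{l<m_j}\frac{(\mu_j2^{j+1}e^{s_j})^l}{l!}\le e^{\mu_j}\big(2^{j+1}e^{s_j}\big)^{m_j}\le e^{\mu_j+3s_jm_j}\le e^{70s_j(\mu_j+N)}.$$
Thus $\prod_jV_j\in(\prod_jM_j)\mathcal R$. The exact factors $e^{\mathrm i\lambda g_j}$ have modulus one and product $e^{\mathrm i\lambda f_J}$. Hence the error is at most $(1+e^{-N})^J-1\le2Je^{-N}$. ∎

Say that a real kernel $f$ has *class $a$*, with constant $K\ge1$, if $|f|\le K$ and $f\in\mathcal S(Kt\log^at,1/t)$ for all integers $t\ge3$. Averaging preserves the class and the constant. A linear combination preserves the class, with a new constant determined by its coefficients.

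**Lemma 7.4.** *If $f$ has class $a$ with constant $K$, then $\sigma\circ f$ has class $a+1$, with a constant depending only on $a$ and $K$.*

*Proof.* In this proof, constants depend only on $a$ and $K$. Extend $s\mapsto\sigma(Ks)$ from $[-2,2]$ to a $2\pi$-periodic function $F$ with supremum and Lipschitz constant at most $C$. By (4), the convolution
$$(F*\kappa_t)(s)=\sum_{|\lambda|\le t}c_\lambda e^{\mathrm i\lambda s},\qquad|c_\lambda|\le C,$$
is uniformly within $C/t$ of $F$.

Apply Lemma 7.3 to $f/K$ with $s_j=C2^jj^a$, $J=\lceil\log_2t\rceil$ and $N=\lceil3\log t\rceil$. We obtain $f_J$ such that
$$\Big\|\sigma\circ f-\sum_{|\lambda|\le t}c_\lambda e^{\mathrm i\lambda f_J}\Big\|_\infty\le C/t.$$
Each exponential is approximated to accuracy $2Je^{-N}\le2/t^2$, at cost at most
$$C\sum_{j\le J}j^a\,(t+2^j\log t)\le Ct\log^{a+1}t.$$
Summing the $2t+1$ approximants adds $C\log t$ to the cost and gives total error $C/t$. Replacing $t$ by a constant multiple finishes the proof. ∎

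*Proof of Theorem 3.2.* **General $k$.** We show by induction that the sections of a subterm of height at most $a$ have class $a$, with constant $C$.

A section of an atom depends on at most one of $x,y$, so it lies in $\mathcal R$. Constants and linear combinations are immediate, and activations are covered by Lemma 7.4.

For $\mathrm{avg}_v\,\tau$, fix the random variables in (1). The new weights $Q(x,u_v,\xi_p)$ and $Q(y,u_v,\xi_q)$, when present, are functions of $x$ and of $y$ respectively. All other new weights are constants. The integrand is therefore a section of $\tau$, and Lemma 7.1(b) applies.

**The case $k=2$.** Remove the outer linear combinations and activations from a term, and call the remaining constants, atoms and averages its *components*. The term is a $C$-Lipschitz function of its components.

Call a subterm *mixed* if both $p$ and $q$ are free in it. In a section, a component that is not mixed depends on at most one of $x,y$. The only mixed atom has the constant value $w_{pq}$. A mixed average $\mathrm{avg}_v\,\tau'$ requires $p,q,v$ to be free in $\tau'$, which is impossible for $k=2$. Lemma 7.2 now gives the claim.

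**The case $k=3$.** A mixed average now has exactly the free variables $p,q$. With $w_{pq}$ fixed, its value is a single kernel, regardless of the averages that surround it.

List the mixed averages in the term, placing each after those it contains, and append the section itself. Divide all these kernels by a common constant so that they are bounded by $1$, and call them $\theta_1,\dots,\theta_M$. Here $M\le C$. Decomposing each integrand into components gives
$$\theta_i(x,y)=G_i\big(x,y,\theta_{<i}(x,y)\big),\qquad G_i(x,y,\vartheta_{<i})=\mathbb E_\zeta\,F_i\big(\vartheta_{<i},f_{i,\zeta}(x),g_{i,\zeta}(y)\big).$$
In this formula, $\zeta$ collects the random variables in (1), with no randomness for $i=M$. The vectors $f_{i,\zeta},g_{i,\zeta}$ collect the components that are not mixed. The functions $F_i$ are $C$-Lipschitz, and after clipping we may assume $|F_i|\le1$.

Fix $\vartheta\in[-\pi,\pi]^M$. By Lemmas 7.2 and 7.1(b), the kernel $G_i(\cdot,\cdot,\vartheta_{<i})$ lies in $\mathcal S(Cj,2^{-j})$ for every $j\ge1$. Apply Lemma 7.3 with $s_j=Cj$ and $J=N=\lceil C\log t\rceil$, chosen so that $t2^{-J}+2Je^{-N}\le t^{-M-1}$. Since
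$$\sum_{j\le J}j\,(t2^{-j}+N)\le C(t+\log^3t)\le Ct,$$
we get
$$e^{\mathrm i\lambda G_i(\cdot,\cdot,\vartheta_{<i})}\in\mathcal S(Ct,t^{-M-1})\qquad(|\lambda|\le t).\tag{5}$$

Define
$$\Pi_\vartheta(x,y)=\prod_{i=1}^M\kappa_t\big(\vartheta_i-G_i(x,y,\vartheta_{<i})\big),\qquad \widetilde\theta=\int_{[-\pi,\pi]^M}\vartheta_M\,\Pi_\vartheta\,d\vartheta.$$
The kernel $\Pi_\vartheta$ is a sum of $(2t+1)^M$ products of $M$ exponentials from (5), with coefficients of modulus at most $1$. Hence $\Pi_\vartheta\in\mathcal S(Ct,C/t)$. Lemma 7.1(b) then gives $\widetilde\theta\in\mathcal S(Ct,C/t)$.

It remains to compare $\widetilde\theta$ with $\theta_M$. For fixed $(x,y)$, the function $\vartheta\mapsto\Pi_\vartheta(x,y)$ is a probability density. Under it, the conditional density of $\vartheta_i$ given $\vartheta_{<i}$ is the $i$-th factor. For $|s|\le\pi+1$ we have $|s|\le2\,\mathrm{dist}(s,2\pi\mathbb Z)$, so (4) yields $\mathbb E|\vartheta_i-G_i(x,y,\vartheta_{<i})|\le C/t$. As $G_i$ is Lipschitz in $\vartheta_{<i}$,
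$$\mathbb E|\vartheta_i-\theta_i(x,y)|\le\frac Ct+C\sum_{l<i}\mathbb E|\vartheta_l-\theta_l(x,y)|.$$
Induction on $i$ gives $\|\widetilde\theta-\theta_M\|_\infty\le C/t$. Undo the normalization and replace $t$ by a constant multiple. ∎

### 7.3 Missing Proofs from Section 4.3

*Proof of Theorem 4.2.* Write $B=W_A$. For a subterm $\tau$ of $\tau_\Phi$, let
$$\Delta(\tau)=\big\|\tau[B,X_z](u)-\tau^Q(u,B(u))\big\|_{L^2(du)}.$$
By Lemma 3.1 it suffices to prove $\Delta(\tau)\le C(\omega_k(\delta)+\|X_z-X\|_2)$. This holds for constants and atoms, and it is preserved by linear combinations and $\sigma$. It remains to treat $\tau=\mathrm{avg}_q\,\tau'$.

**First step: replace one edge at a time.** Let $p_1,\dots,p_m$ be the free variables of $\tau$, with positions $u_1,\dots,u_m$. For $i\in[m]$ and $w\in[0,1]$, let $H_i(u,y,w)$ be the expectation of $\tau'^Q$ in the following state. The position of $q$ is $y$, and the weights among the $p_j$ are $B(u)$. The weight of the pair $p_jq$ is
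$$Q(u_j,y,\xi_j)\ \text{ if }j<i,\qquad w\ \text{ if }j=i,\qquad B(u_j,y)\ \text{ if }j>i.$$
Put
$$R_i(u)=\int\Big(H_i\big(u,y,B(u_i,y)\big)-\mathbb E_\xi H_i\big(u,y,Q(u_i,y,\xi)\big)\Big)\,dy.$$
The sum $\sum_iR_i$ telescopes to $\int\tau'^Q((u,y),B((u,y)))\,dy-\tau^Q(u,B(u))$. By Jensen's inequality,
$$\Delta(\tau)\le\Delta(\tau')+\sum_{i=1}^m\|R_i\|_2.\tag{6}$$

**Second step: bound one replacement.** Fix $i$ and all $u_j$ with $j\ne i$. Write $x=u_i$ and $H(x,y,w)=H_i(u,y,w)$. For each $w$, the kernel $H(\cdot,\cdot,w)$ is a mean of sections of $\tau'$ with respect to $p_i,q$. By Theorem 3.2 and Lemma 7.1(b), it lies in $\mathcal S(s,1/t)$ with $s=C\psi_k(t)$. By (2), $H$ is $C$-Lipschitz in $w$.

Let $\varphi_l(w)=\max(0,1-|tw-l|)$ for $l=0,\dots,t$. These functions are $t$-Lipschitz and sum to $1$ on $[0,1]$. The kernels $D_l=\varphi_l\circ B-Q[\varphi_l]$ therefore satisfy
$$|D_l|\le1,\qquad\sum_l|D_l|\le2,\qquad\|D_l\|_\square\le t\delta.$$
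Replacing $H(x,y,w)$ by $\sum_l\varphi_l(w)H(x,y,l/t)$ changes it by at most $C/t$. Choose $h_l\in\mathcal R$ with $\|H(\cdot,\cdot,l/t)-e^sh_l\|_\infty\le1/t$. Then, for almost every $x$,
$$\Big|R_i-e^s\sum_{l=0}^t\int D_l(x,y)h_l(x,y)\,dy\Big|\le\frac Ct.$$
Apply Lemma 7.1(c), and then integrate over the other $u_j$. Since $\psi_k(t)\ge\log t$, this gives
$$\|R_i\|_2\le\frac Ct+(t+1)e^s\sqrt{8t\delta}\le\frac Ct+e^{C\psi_k(t)}\sqrt\delta.$$

**Third step: choose $t$.** Take the largest integer $t\ge3$ with $C\psi_k(t)\le\frac14\log(1/\delta)$. Then $1/t\le C\omega_k(\delta)$, and the second summand is at most $\delta^{1/4}\le C\omega_k(\delta)$. If no such $t$ exists, then $\omega_k(\delta)\ge1/C$ and the bound follows from (2). Substituting into (6) completes the induction. ∎

*Proof of Proposition 4.3.* (i) If $Q=W$, the Lipschitz property of $H_i$ in $w$ gives $\|R_i\|_2\le C\|B-W\|_2$ directly.

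(ii) Run the same induction in $L^1$. All weights are now $0$ or $1$, and
$$R_i=\int(B-W)(x,y)\,\big(H(x,y,1)-H(x,y,0)\big)\,dy.$$
By Lemma 7.1(b) and (c), it suffices to show that every section with 0–1 weights lies in $C'\mathcal R$.

Suppose $\sigma(s)=\sum_l\sigma_ls^l$ is entire. Then $f\in K\mathcal R$ implies $\sigma\circ f\in(\sum_l|\sigma_l|K^l)\mathcal R$. The claim follows by the induction on terms used for Theorem 3.2.

Suppose instead that $W$ and $X$ are Lipschitz. For fixed 0–1 weights $w$, the function $\tau^Q(u,w)$ is Lipschitz in $u$. This follows by induction, because the expectation over the $\xi_p$ in (1) is a finite sum whose coefficients are products of $W$ and $1-W$.

Splitting according to its weights, a section is thus a sum of boundedly many kernels $\mathbf 1_E(x)\mathbf 1_{E'}(y)g(x,y)$, with $g$ bounded and Lipschitz. The identity
$$g(x,y)=g(x,0)+\int_0^1\partial_2g(x,s)\,\mathbf 1[s<y]\,ds$$
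shows that $g\in C'\mathcal R$. ∎

*Proof of Corollary 4.4.* (i) By the definition of cut distance, some rearrangement $W$ of $W_{G'}$ by a measure-preserving bijection has $\|W_G-W\|_\square\le\delta$. Rearrangement does not change $\Phi_{\mathrm{Ber}(W)}$. Apply Theorem 4.2 and (3) to the pairs $(G,W)$ and $(G',W_{G'})$.

(ii) If all homomorphism densities converge, then the graphs can be labeled so that their step functions converge in cut norm to a graphon [14, Chapter 11]. Theorem 4.2 applies. Conversely, the density of a simple graph $F$ is the mean, over all maps $\mathbf i:V(F)\to[n]$, of
$$\mathrm{ReLU}\Big(\sum_{vv'\in E(F)}A_{i_vi_{v'}}-|E(F)|+1\Big).$$
This is an IGN. ∎

*Proof of Corollary 4.5.* Label the nodes in increasing order of $u_i$. By Glivenko–Cantelli, $\max_i|u_i-i/n|\to0$ almost surely. Hence $W_{\widehat W}\to W$ and $X_z\to X$ in $L^2$, in probability.

By Proposition 4.3(i) and (2), the $L^2$ distance between the step function of $\Phi_d(\widehat W,z)$ and $\tau_\Phi[W,X]$, over cells with distinct indices, tends to $0$ in probability. The function $\tau_\Phi[W,X]$ is Lipschitz. On each such cell it is therefore uniformly within $o(1)$ of its value at the sampled points, which equals $\Phi_c$ by Lemma 3.1. The remaining cells have total measure $O(1/n)$, and both networks are bounded. ∎

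### 7.4 Proof of Theorem 4.1

**Reduction to two graphons.** Every graphon $W'$ is the cut norm limit of simple graphs on $n$ nodes. To see this, average $W'$ over the cells $I_i\times I_j$, which converges in $L^1$, and round the entries above the diagonal independently. Hoeffding's inequality, with a union bound over the $4^n$ pairs of node sets, bounds the rounding error by $O(n^{-1/2})$ with positive probability.

Applying Theorem 4.2 to these graphs shows that, whenever $W+D$ is a graphon and $\|D\|_\square\le\delta/2$,
$$\mathcal E(\delta)\ge\big|\Phi_{\mathrm{Ber}(W+D)}-\Phi_{\mathrm{Ber}(W)}\big|.\tag{7}$$

**The network.** Let $\rho:[0,1]\to[0,1]$ be 1-Lipschitz with $\rho(0)=0$. The activation
$$\sigma(s)=\begin{cases}\min\{(s+1)^2/4,\,1\}&s\le-1,\\ \max(s,0)&-1\le s\le1,\\ 1+\rho(\min(s-1,1))&s\ge1\end{cases}$$
satisfies AS2. On a simple graph, one channel carries $A_{ij}=\sigma(A_{ij})$ through the network. The other computes, in three successive layers,
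$$\sigma(A_{il}+A_{jl}-1)=A_{il}A_{jl},$$
$$\sigma(1+K_{ij})=1+\rho(K_{ij}),\qquad K_{ij}=\tfrac1n\textstyle\sum_lA_{il}A_{jl},$$
$$\sigma\big((1+\rho(K_{ij}))+A_{ij}-2\big)=A_{ij}\,\rho(K_{ij}).$$
The output is the mean over $i,j$. By (1), its limit is
$$\Phi_{\mathrm{Ber}(W)}=\Psi(W):=\iint W\,\rho(K_W),\qquad K_W(x,y)=\int W(x,v)W(y,v)\,dv.$$
For $\rho(s)=(s-\frac18)_+$, the same function is computed with ReLU alone. Use $\mathrm{ReLU}(K_{ij}-\frac18)$ in the second layer and $\mathrm{ReLU}(\rho(K_{ij})+A_{ij}-1)$ in the third.

**The gadget.** Let $m$ be a multiple of $8$. Take disjoint intervals $U,Z$ of length $\eta\le\frac12$. Divide $U$ into $2^m$ equal cells indexed by $\alpha\in\{0,1\}^m$, and divide $Z$ into $m$ equal cells.

Set $W=\frac12$ on $U\times U$, and $W=\alpha_l$ between cell $\alpha$ of $U$ and cell $l$ of $Z$. All other values of $W$ with an argument in $U\cup Z$ are zero. On the cell $(\alpha,\beta)$ of $U\times U$ we have
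$$K_W=\frac\eta4+\frac{\eta S}m,\qquad S=\sum_l\alpha_l\beta_l.$$
For uniform $\alpha,\beta$, the variable $S$ has law $\mathrm{Bin}(m,\frac14)$. In particular, $\mathbb E(-1)^S=2^{-m}$.

Let $D=\frac12(-1)^S$ on $U\times U$ and $D=0$ elsewhere. Then $W+D$ is a graphon. The matrix $((-1)^S)_{\alpha,\beta}$ has orthogonal rows of length $2^{m/2}$. Viewing $D$ as an integral operator on $L^2$, we get
$$\|D\|_\square\le\|D\|_{\mathrm{op}}=\tfrac\eta2\,2^{-m/2}.$$
As operators, $K_{W+D}-K_W=D(W+D)+WD$. Its Hilbert–Schmidt norm, which is the $L^2$ norm of the kernel, is therefore at most $2\|D\|_{\mathrm{op}}$. Since $\rho$ is 1-Lipschitz,
$$\Big|\Psi(W+D)-\Psi(W)-\frac{\eta^2}2\,\mathbb E\Big[(-1)^S\rho\Big(\frac\eta4+\frac{\eta S}m\Big)\Big]\Big|\le2^{-m/2}.\tag{8}$$

In (a)–(c) we take the smallest permitted $m$ with $2^{-m/2}\le\delta$. Then $m=\Theta(\log(1/\delta))$ and (7) applies. In (a) and (c), $W$ vanishes outside the gadget.

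**Proof of (a).** Take $\eta=\frac12$ and $\rho(s)=(1-\cos2\pi ms)/(2\pi m)$. Because $8\mid m$, the value of $\rho$ in (8) is $(1-(-1)^S)/(2\pi m)$. Thus
$$\mathcal E(\delta)\ge\frac{1-2^{-m}}{16\pi m}-2^{-m/2}\ge\frac cm.$$

**Proof of (b).** For $j\ge3$, let $m_j=2^j$ and let $\eta_j$ be the largest integer power of $2$ not exceeding $j^{-2}$. Since $2\sum_{j\ge3}j^{-2}<1$, all the gadgets $(m_j,\eta_j)$ fit on disjoint intervals. They define one graphon $W$, set to zero elsewhere. Put
$$\lambda_j=\frac{\pi m_j}{\eta_j},\qquad\rho(s)=\sum_{l\ge3}\frac{1-\cos\lambda_ls}{l^2\lambda_l}.$$
This $\rho$ is nonnegative and 1-Lipschitz, with $\rho(0)=0$. Each ratio $\lambda_{j+1}/\lambda_j$ is an even integer.

Perturb the $j$-th gadget, and write $m=m_j$. In (8), the argument of the $l$-th cosine is $(\lambda_l/\lambda_j)\pi(S+m/4)$. There are three cases.

- If $l=j$, the cosine equals $(-1)^S$.
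- If $l>j$, the cosine equals $1$.
- If $l<j$, put $\phi=\pi\lambda_l/\lambda_j\in(0,\pi/2]$. The expectation of $(-1)^S$ times the cosine has modulus at most
$$|\mathbb E(-1)^Se^{\mathrm i\phi S}|=\big|\tfrac34-\tfrac14e^{\mathrm i\phi}\big|^m\le(5/8)^{m/2}.$$

The expectation in (8) is therefore $-1/(j^2\lambda_j)+O((5/8)^{m/2})$. Using $\eta_j\ge j^{-2}/2$, we obtain
$$\mathcal E(\delta)\ge\frac{\eta_j^3}{2\pi j^2m}-O\big((5/8)^{m/2}\big)\ge\frac c{j^8m}.$$
Since $j=O(\log\log(1/\delta))$, this proves (b).

**Proof of (c).** Let $g(\nu)=\mathbb E[(-1)^S(S-\nu)_+]$. For integer $\nu$,
$$g(\nu-1)-2g(\nu)+g(\nu+1)=(-1)^\nu\,\mathbb P(S=\nu).$$
Stirling's formula gives $\mathbb P(S=m/4)\ge c/\sqrt m$. Hence some $\nu\in\{\frac m4-1,\frac m4,\frac m4+1\}$ satisfies $|g(\nu)|\ge c/(4\sqrt m)$.

Choose $\eta=1/(2+8\nu/m)\in[\frac15,\frac13]$, so that $\eta/4+\eta\nu/m=1/8$. With $\rho(s)=(s-\frac18)_+$, the expectation in (8) equals $\eta g(\nu)/m$. Thus $\mathcal E(\delta)\ge c'm^{-3/2}$ for large $m$.

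**Proof of (d).** For $s,s'\in[0,1]$, our activation satisfies
$$ss'=2\big(\sigma(-1-s-s')-\sigma(-1-s)-\sigma(-1-s')\big).$$
For features in $[0,1]^d$, we can therefore replace $K_{ij}$ by $\langle z_i,z_j\rangle/d$, using only tensors of order 2. The limit of this 2-IGN is $\iint W(x,y)\,\rho(\langle X(x),X(y)\rangle/d)\,dx\,dy$.

Let $N=\lceil\delta^{-2/d}\rceil\ge4$. Divide $[0,1]$ into equal cells indexed by $\alpha\in\{0,\dots,N-1\}^d$, and set $X=\alpha/N$ on cell $\alpha$. With $\phi=2\pi\langle\alpha,\beta\rangle/N$ on the cell $(\alpha,\beta)$, take
$$W\equiv\tfrac12,\qquad D=\tfrac12\cos\phi,\qquad\rho(s)=\frac{1-\cos(2\pi Nds)}{2\pi Nd}.$$
Orthogonality of the characters of $\mathbb Z_N^d$ gives $\|D\|_\square\le\frac12N^{-d/2}\le\delta/2$. It also gives $\mathbb E\cos\phi=N^{-d}$ and $\mathbb E\cos2\phi\ge0$, so $\mathbb E\cos^2\phi\ge\frac12$. By (7),
$$\mathcal E(\delta)\ge\frac{\mathbb E\cos^2\phi-\mathbb E\cos\phi}{4\pi Nd}\ge\frac1{16\pi Nd}\ge c\,\delta^{2/d}.\qquad∎$$

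## References

1. H. Maron, H. Ben-Hamu, N. Shamir, Y. Lipman. Invariant and equivariant graph networks. ICLR, 2019.
2. C. Cai. *Local-to-global Perspectives on Graph Neural Networks*. PhD thesis, UC San Diego, 2023. arXiv:2306.06547.
3. C. Cai, Y. Wang. Convergence of invariant graph networks. ICML, 2022.
4. D. Herbst, S. Jegelka. Higher-order graphon neural networks: approximation and cut distance. ICLR, 2025. arXiv:2503.14338.
5. R. Levie. A graphon-signal analysis of graph neural networks. NeurIPS, 2023.
6. L. Lovász, B. Szegedy. Limits of compact decorated graphs. arXiv:1010.5155.
7. R. Abraham, J.-F. Delmas, J. Weibel. Probability-graphons: limits of large dense weighted graphs. arXiv:2312.15935.
8. L. Ruiz, L. Chamon, A. Ribeiro. Graphon neural networks and the transferability of graph neural networks. NeurIPS, 2020.
9. N. Keriven, A. Bietti, S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. NeurIPS, 2020.
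10. E. Levin, Y. Ma, M. Díaz, S. Villar. On transferring transferability: towards a theory for size generalization. arXiv:2505.23599.
11. T. Maehara, H. NT. A simple proof of the universality of invariant/equivariant graph neural networks. arXiv:1910.03802.
12. F. Geerts, J. Reutter. Expressiveness and approximation properties of graph neural networks. ICLR, 2022.
13. S. Adam-Day, M. Benedikt, İ. İ. Ceylan, B. Finkelshtein. Almost surely asymptotically constant graph neural networks. NeurIPS, 2024.
14. L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.
15. N. Linial, A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures & Algorithms* 34, 2009.
16. J. Blanchet, Y. Hamoudi, M. Szegedy, G. Wang. Quantum speedup of non-linear Monte Carlo problems. arXiv:2502.05094.
17. Y. Sun, G. Wang, J. Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120.
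18. R. DeVore, G. Lorentz. *Constructive Approximation*. Springer, 1993.
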